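# Nearest Representatives for Clustering with Relaxed Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Same-cluster queries can recover a clustering with a margin even if the oracle answers "not-sure" on geometrically ambiguous pairs. Kim and Ghosh stated this guarantee for two distance-weak oracles, assuming that every cluster has a point near its center. We give a short, self-contained proof for both oracles, with the same constants. Their algorithm leaves open which member of a cluster represents it in an assignment query, and we take the known member nearest to the queried point. The relevant cluster then loses none of its samples to not-sure answers, so the oracle drops out of the concentration argument. An example shows that the guarantee fails for arbitrary representatives, so some rule for choosing them is needed.

## 1 Introduction

A few answers from a domain expert can make a hard clustering problem tractable. In the semi-supervised active clustering (SSAC) framework of Ashtiani et al. [1], the expert says whether two points share a cluster. Their algorithm estimates one center from a labeled sample, finds the boundary of that cluster by binary search, and repeats. Bressan et al. [3, 4] later treated more general cluster shapes, still with an oracle that always answers.

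Kim and Ghosh [6] let the oracle abstain on pairs that are geometrically ambiguous. The main difficulty is that the abstentions depend on position, so the points that receive labels need not be a uniform sample of their cluster. Their argument is sketched in [6] and deferred to an extended version [7]. It uses *good sets* of central points to calculate a probability of failure, and its sample bounds rest on matrix concentration [9]. We know of no other proof. Our comparison is based on the sketch and the main text of [7].

This note asks: "Can the pairs be chosen so that abstentions have no effect on the estimated center?" They can. Once a central point has been labeled, every point of its cluster is close enough to *some* labeled point to receive a yes. It is therefore close enough to the *nearest* one, and the algorithm never has to identify the central point. The estimated center becomes an ordinary sample mean. We need no probability of successful assignment and no matrix inequality, and one argument serves both oracles.

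Several ingredients are borrowed. The sorting argument is from [1]. Good points, and the use of the point nearest to the estimated center in the binary search, are from [6, 7]. Growing labeled groups by distance-guided queries resembles single linkage and the Explore–Consolidate scheme of Basu et al. [2]. Lemma 1 and the use of $\cosh$ to prove it are known from Pinelis [8] (see also [5]); we include an elementary proof.

## 2 Problem Setting

Let $\mathcal X\subset\mathbb R^m$ consist of $n$ points, with Euclidean distance $d$. The oracle holds a clustering $\mathcal C=\{C_1,\dots,C_k\}$. Cluster $C_i$ has mean $\mu_i$ and radius $r(C_i)=\max_{x\in C_i}d(x,\mu_i)$.

**Definition 1 (Center-based clustering with $\gamma$-margin).** The clustering is center-based if each point is closest to the mean of its own cluster. It has margin $\gamma>1$ if $d(y,\mu_i)>\gamma\, r(C_i)$ for all $i$ and all $y\in\mathcal X\setminus C_i$.

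**Definition 2 (Weak queries).** A same-cluster query $Q(x,y)$ returns $1$ (same cluster), $-1$ (different clusters) or $0$ (not-sure). Nonzero answers are correct. A cluster-assignment query for $x$ asks $Q(x,y_t)$ for at most $k$ *representatives* $y_t$ from distinct clusters. It returns a cluster index or not-sure. Clusters are numbered as they are discovered.

**Problem Formulation.** The goal is to recover a center-based clustering $\mathcal C$ with margin $\gamma$ by the following algorithm of [6]. As in [1], draws are independent, and repeated draws are counted with multiplicity.

> **Algorithm 1 (SSAC for weak oracles).** Set $S=\mathcal X$ and $s=\lceil k\eta\rceil$. Perform $k$ rounds.
>
> *Phase 1.* Draw $s$ uniform points from $S$. Use cluster-assignment queries to place them in classes $Z_1,Z_2,\dots$, omitting those that remain not-sure. Let $Z_p$ be a largest class and $\mu'$ its mean.
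>
> *Phase 2.* Sort $S$ as $x_1,x_2,\dots$ by increasing distance from $\mu'$, and obtain $r'$ from Algorithm 2. Output $\{x\in S:d(x,\mu')<r'\}$ as a cluster and remove it from $S$.

## 3 SSAC with Distance-Weak Oracles

The binary search is also that of [6]. Any $\beta\ge1$ will do.

> **Algorithm 2 (Binary search).** To test $x_j$, ask $Q(x_1,x_j)$. If the answer is $0$, also compare $x_j$ with $\beta-1$ members of $Z_p$. Accept $x_j$ if some answer is $1$, and reject it otherwise. Find the first rejected point $x_{j^*}$ by binary search. Return $r'=d(x_{j^*},\mu')$, or $r'=\infty$ if there is none.

Two things are left unspecified in [6]: the sampling number $\eta$ and the representatives. Our theorems give $\eta$ explicitly, and we choose the representatives as follows.

> **Algorithm 3 (Nearest representatives).** A draw is *eligible* if it is unassigned and all its queries so far in this round, if any, returned $-1$. For $t=1,2,\dots$, while an eligible draw exists:
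>
> 1. Take the earliest eligible draw $z$ as a *seed*, and set $Z_t=\{z\}$.
> 2. Visit the unassigned draws $x$ in increasing order of $d(x,z)$. Ask $Q(x,y_t)$, where $y_t$ is the current member of $Z_t$ nearest to $x$. Add $x$ to $Z_t$ if the answer is $1$.

Each class lies in the cluster of its seed. Each seed has received $-1$ against every earlier class, so the classes lie in distinct clusters. Every draw is compared with at most one representative per class, as Definition 2 prescribes. The whole run therefore asks at most
$$k^2\lceil k\eta\rceil+k\beta\lceil\log_2(n+1)\rceil$$
same-cluster queries. Algorithm 3 needs no initial labels and no knowledge of the centers or the oracle's parameters.

### Local Distance-Weak Oracle

**Definition 3.** Let $\nu\ge1$ and $\rho\in(0,1]$. For $x\in C_i$ and $y\in C_j$, the $(\nu,\rho)$ local distance-weak oracle answers $0$ if

- (a) $i\ne j$ and $d(x,y)<(\nu-1)\min\{d(x,\mu_i),d(y,\mu_j)\}$, or
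- (b) $i=j$ and $d(x,y)>2\rho\, r(C_i)$.

It answers all other queries correctly.

In particular, for $x$ in a cluster $C$,
$$Q(x,y)=1\iff y\in C\ \text{ and }\ d(x,y)\le2\rho\, r(C).\tag{1}$$

Given a threshold $c$, call $x\in C_i$ *good* if $d(x,\mu_i)\le c\,r(C_i)$. Let $q$ be the smallest fraction of good points in a cluster. For $\delta\in(0,1)$ and $0<\epsilon\le(\gamma-1)/2$, put
$$N=\max\Big\{\frac1q,\frac2{\epsilon^2}\Big\}\ln\frac{6k^2}{\delta}.$$
The hypotheses below imply $q\ge1/n$, so $q$ adds no assumption. Requiring $\epsilon>0$ also costs nothing: the hypotheses are strict inequalities, so if they hold at $\epsilon=0$ they hold for some positive $\epsilon$.

**Theorem 1.** *Let $c=\min\{2\rho-1,\gamma-\nu+1\}$. Suppose every cluster $C_i$ has a point $x^*$ with $d(x^*,\mu_i)<(c-2\epsilon)\,r(C_i)$. For every $\eta\ge N$, Algorithms 1–3 with a $(\nu,\rho)$ local distance-weak oracle return $\mathcal C$ with probability at least $1-\delta$.*

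We use one fact about sample means.

**Lemma 1.** *If $v_1,\dots,v_M\in\mathbb R^m$ are independent, with mean zero and norm at most $1$, then $\Pr(\|\sum_j v_j\|\ge\epsilon M)\le2e^{-M\epsilon^2/2}$.*

*Proof.* Fix a vector $w=ab$, where $a\ge0$ and $b$ is a unit vector. The variable $u=\langle b,v_j\rangle$ lies in $[-1,1]$ and has mean zero, and
$$\|w+v_j\|^2\le a^2+2au+1=\tfrac{1+u}2(a+1)^2+\tfrac{1-u}2(a-1)^2.$$
The function $t\mapsto\cosh(\epsilon\sqrt t)$ is increasing and convex for $t\ge0$, because its power series has nonnegative coefficients. Hence
$$\mathbb E\cosh(\epsilon\|w+v_j\|)\le\tfrac12\cosh(\epsilon a+\epsilon)+\tfrac12\cosh(\epsilon a-\epsilon)=\cosh(\epsilon\|w\|)\cosh\epsilon.$$
By independence and induction, $\mathbb E\cosh(\epsilon\|\sum_jv_j\|)\le(\cosh\epsilon)^M\le e^{M\epsilon^2/2}$. Now apply Markov's inequality, using $\cosh(M\epsilon^2)\ge\frac12e^{M\epsilon^2}$. ∎

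*Proof of Theorem 1.* Consider a round in which $S$ is a union of true clusters. It suffices to show that the round outputs a true cluster, except with probability $\delta/k$. Call a cluster *heavy* if it receives at least $N$ draws.

**Step 1: the sample.** Condition on which cluster each draw comes from. The draws in each cluster are then independent and uniform on it. A heavy cluster $C$ has no good draw with probability at most $e^{-qN}$. By Lemma 1, the mean of its draws is farther than $\epsilon\,r(C)$ from its center with probability at most $2e^{-N\epsilon^2/2}$. Over all heavy clusters, these probabilities sum to at most $\delta/(2k)$. Assume from now on that none of these events occurs.

**Step 2: if a heavy cluster contains a seed, all its draws form one class.** Let $C$ be such a cluster, with radius $R$, first seed $z$ and a good draw $g$. Every point of $C$ is within $(1+c)R\le2\rho R$ of $g$. By (1), a draw $x\in C$ joins the class of $z$ if, at its turn, that class has any member within $2\rho R$ of $x$.

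If $d(x,z)\le2\rho R$, then $z$ is such a member. In particular, $g$ enters the class. If $d(x,z)>2\rho R$, then $x$ comes after $g$, and $g$ is such a member.

**Step 3: if a heavy cluster contains a seed, the round succeeds.** Step 2 gives $|Z_p|\ge N$. So the cluster $C$ containing $Z_p$ is heavy, and by Step 2 again $Z_p$ consists of all its draws. Let $\mu$ and $R$ be its center and radius. Step 1 gives $d(\mu',\mu)\le\epsilon R$. For $x\in C$ and $y\in S\setminus C$,
$$d(x,\mu')\le(1+\epsilon)R\le(\gamma-\epsilon)R<d(y,\mu').$$
Thus $C$ comes strictly first in the sorted order, and $x_1\in C$. Since $x_1$ is at least as close to $\mu'$ as the point $x^*\in C$, every $x\in C$ satisfies
$$d(x_1,x)\le d(x^*,\mu')+d(\mu',x)<(c-\epsilon)R+(1+\epsilon)R\le2\rho R.$$
By (1), Algorithm 2 accepts every point of $C$. It accepts no other point, because $x_1$ and $Z_p$ lie in $C$. The round therefore outputs $C$.

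**Step 4: some heavy cluster contains a seed.** Since $s\ge kN$, some cluster $C$ is heavy. Let it have center $\mu$, radius $R$ and a good draw $g$. For every $y\notin C$,
$$d(g,y)>(\gamma-c)R\ge(\nu-1)R\ge(\nu-1)\,d(g,\mu),$$
so $Q(g,y)=-1$. Hence $g$ stays eligible, and Algorithm 3 cannot stop, until a seed is chosen in $C$. ∎

**Remark 1.** The statement in [6] prescribes no value of $\eta$, and for that statement even Lemma 1 is unnecessary. The bound $\mathbb E\|\sum_jv_j\|^2\le M$ and Markov's inequality give Step 1 once $N$ is also at least $3k^2/(\delta\epsilon^2)$. The lemma serves only to make the dependence on $1/\delta$ logarithmic.

### Global Distance-Weak Oracle

**Definition 4.** The $\rho$ global distance-weak oracle is defined as in Definition 3, with (a) replaced by

- (a′) $i\neq j$, and $d(x,\mu_i)>\rho\,r(C_i)$ or $d(y,\mu_j)>\rho\,r(C_j)$.

This oracle also satisfies (1), so only Step 4 has to change.

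**Theorem 2.** *Let $c=2\rho-1$. Suppose every cluster $C_i$ has a point $x^*$ with $d(x^*,\mu_i)<(c-2\epsilon)\,r(C_i)$. For every $\eta\ge2kN/\delta$, Algorithms 1–3 with a $\rho$ global distance-weak oracle return $\mathcal C$ with probability at least $1-\delta$.*

*Proof.* Steps 1–3 use the oracle only through (1), and they hold whenever $c\le2\rho-1$. The first draw is always a seed. At most $kN$ draws lie in clusters that are not heavy. By symmetry, the first draw is one of these with probability at most $kN/s\le\delta/(2k)$. Adding the $\delta/(2k)$ from Step 1, a round fails with probability at most $\delta/k$. ∎

**Remark 2.** This proof also applies to the local oracle, for every $\nu$. So the term $\gamma-\nu+1$ can be deleted from Theorem 1, at the price of the larger $\eta$.

**Remark 3.** If more than $k$ classes are allowed, $\eta\ge N$ suffices in Theorem 2 as well. Declare every unassigned draw eligible. Then every cluster that receives a draw contains a seed, some cluster is heavy, and Steps 1–3 finish the proof. By the argument of Step 2, a cluster with a good draw produces one class. Any other cluster produces at most one class per draw. In both cases the number of classes is at most the waiting time for a good point in uniform draws from that cluster, whose mean is at most $1/q$. So Phase 1, started on a union of true clusters, asks at most $ks/q$ queries in expectation.

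## 4 An Example

The representatives cannot be arbitrary. On the real line, take
$$C_1=\{0,\pm8,\pm9,\pm10\},\qquad C_2=\{12,22,32\},$$
with $\gamma=1.1$, $\epsilon=0.05$, $\rho=0.6$, $\nu=1.9$ and $\beta=1$. Both radii are $10$, and the margin condition holds. Both centers are data points, and $c-2\epsilon=0.1$ in both models. So the geometric hypotheses of both theorems hold.

Replace Algorithm 3 by the fixed representatives $y_1=-10$ and $y_2=12$. Under either oracle, each of the points $8,9,10$ receives not-sure against both representatives. Hence $Z_1$ consists of the draws in $A=\{-10,-9,-8,0\}$.

As $\eta\to\infty$, the share of the draws in $Z_1$ tends to $4/10$, while the share in $C_2$ tends to $3/10$. The mean of $Z_1$ tends to $-27/4$. So with probability tending to one, $p=1$ and $x_1=-8$. The set $A$ then comes first in the sorted order, and $Q(-8,x)=1$ exactly for $x\in A$. The first output is $A$, which is not a cluster.

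Keeping the first point found in each cluster as its representative does not avoid the problem. Under the local oracle, that rule selects this pair with probability at least $1/100$, however large $\eta$ is.

## 5 Conclusion and Future Work

With nearest representatives, one good draw is enough to label the entire sample of a seeded cluster. Both recovery guarantees of Kim and Ghosh then follow from the triangle inequality and a bound on an ordinary sample mean. The resulting sampling numbers do not depend on the dimension. They do depend on the fraction $q$ of good points, which can be as small as $1/n$. It would be interesting to remove this dependence by using the unsampled points to locate good representatives.

## References

[1] H. Ashtiani, S. Kushagra and S. Ben-David. Clustering with same-cluster queries. *NIPS*, 2016. arXiv:1606.02404.

[2] S. Basu, A. Banerjee and R. J. Mooney. Active semi-supervision for pairwise constrained clustering. *SIAM International Conference on Data Mining*, 2004.

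[3] M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. Exact recovery of mangled clusters with same-cluster queries. *NeurIPS*, 2020. arXiv:2006.04675.

[4] M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. Exact recovery of clusters in finite metric spaces using oracle queries. *COLT*, 2021. arXiv:2102.00504.

[5] O. Kallenberg and R. Sztencel. Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields* 88, 1991.

[6] T. Kim and J. Ghosh. Relaxed oracles for semi-supervised clustering. arXiv:1711.07433, 2017.

[7] T. Kim and J. Ghosh. Semi-supervised active clustering with weak oracles. arXiv:1709.03202, 2017.

[8] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22(4):1679–1706, 1994.

[9] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12:389–434, 2012.
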